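\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\fs}{f^\ast}
\newcommand{\gs}{g^\ast}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\val}{val}

\title{The Price of Smoothness for Contextual Bandits\\ with a Regression Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

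\begin{document}
\maketitle

\begin{abstract}
With i.i.d.\ contexts, a least squares solver suffices for optimal regret in realizable contextual bandits. With adversarial contexts, the standard reduction asks for an online regression algorithm instead. Block, Dagan, Golowich and Rakhlin proposed $\sigma$-smooth contexts as a middle ground. They obtained regret of order $KT^{3/4}/\sqrt\sigma$ from an offline oracle and left the optimal rate open. We determine how far their bound can be improved with the oracle their bandit algorithms use, which minimizes square and linear losses with weights of either sign. For classes of log-cardinality $d$, where $d$ is at least polylogarithmic, and horizons $T\ge dK\sigma^{-2-\ep}$, we prove that every learner making polynomially many calls has worst-case regret $\widetilde\Omega(\sqrt{dKT/\sigma})$. The learner may use unlimited computation and queries of unlimited size. We match this bound with a new maximum entropy algorithm, which does not need fast rates for online regression. Thus the improvement from $\sigma^{-1/2}$ to $\sigma^{-1/4}$ known for smoothed classification is impossible here. We also find the optimal exponents at shorter horizons: for fixed $K$ and slowly growing $d$, the regret is $\min\{T,\ T^{2/3}\sigma^{-1/6},\ \sqrt{T/\sigma}\}$ up to a factor $T^{o(1)}$.
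\end{abstract}

\section{Introduction}

The theory of contextual bandits with a general function class has developed along two lines, which differ in what they assume about the contexts. Suppose there are $K$ actions and $T$ rounds, and that the mean loss belongs to a class $\F$ with $\log|\F|\le d$. If the contexts are i.i.d., a least squares solver for $\F$ is enough to obtain regret $\widetilde O(\sqrt{dKT})$ \cite{SX22}. If the contexts are arbitrary, \textsf{SquareCB} \cite{FR20} attains the same regret. It needs an online regression algorithm, however, and the generic one keeps a weight for every member of $\F$.

Smoothed analysis lies between these cases. An adversary chooses the law of each context adaptively, but its density with respect to a known measure $\mu$ must be at most $1/\sigma$. Block, Dagan, Golowich and Rakhlin \cite{BDGR22} gave oracle-efficient online learners for such adversaries. Combining them with \textsf{SquareCB}, they obtained a bandit algorithm \cite[Appendix A]{BDGR22} whose guarantee for a finite class reads
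\begin{equation}\label{eq:old}
\E[\reg_T]=\widetilde O\big(K\,d^{1/4}\,T^{3/4}\,\sigma^{-1/2}\big).
\end{equation}

Those authors point out that \eqref{eq:old} is suboptimal in $T$ and $K$, and suggest that reaching $\sqrt T$ would take fast rates for smoothed online regression. One might hope to improve the factor $\sigma^{-1/2}$ as well. It is absent when the class is given explicitly, and for binary classification \cite{HHSY22} reduced the same factor to $\sigma^{-1/4}$. Which of these improvements are possible? We show that the dependence on $T$ and $K$ can be made optimal, and that any bound of order $\sqrt T$ must keep the whole factor $\sigma^{-1/2}$.

Our results are listed below and compared with earlier bounds in Table \ref{tab}.
\begin{itemize}
\item In Section \ref{sec:upper} we give an oracle-efficient algorithm with regret $\widetilde O(\sqrt{dKT/\sigma})$ against adaptive adversaries (Theorem \ref{thm:maxent}). To our knowledge, this is the first $\sqrt T$ bound for smooth contexts and a general finite class that uses only a regression oracle. A second algorithm does better when $\sigma$ is small (Theorem \ref{thm:steiner}).
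\item In Section \ref{sec:lower} we state the main result, a lower bound for all learners with a polynomial, or even quasi-polynomial, number of exact oracle calls (Theorem \ref{thm:lower}). At long horizons it matches Theorem \ref{thm:maxent} in all four parameters, up to logarithmic factors.
\item These bounds determine the optimal exponent of $T$ for every polynomial relation between $T$ and $\sigma$ (Corollary \ref{cor:phase}). There are three regimes, with transitions at $T\approx\sigma^{-1/2}$ and $T\approx\sigma^{-2}$.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|lll}
\toprule
Reference & Type & Setting & Regret\\ \midrule
\cite{FR20} & Upper & $\F$ given explicitly & $\sqrt{dKT}$\\
\cite{SX22} & Upper & Oracle, i.i.d.\ contexts & $\sqrt{dKT}$\\
\cite{BDGR22} & Upper & Oracle & $Kd^{1/4}T^{3/4}\sigma^{-1/2}$\\ \midrule
Theorem \ref{thm:maxent} & Upper & Oracle & $\sqrt{dKT/\sigma}$\\
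Theorem \ref{thm:steiner} & Upper & Oracle & $d^{1/2}(KT)^{2/3}\sigma^{-1/6}$\\
Theorem \ref{thm:lower}(a) & \textbf{Lower} & Oracle, $T\ge dK\sigma^{-2-\ep}$ & $\sqrt{dKT/\sigma}$\\
Theorem \ref{thm:lower}(b) & \textbf{Lower} & Oracle, $T\ge dK$ & $\sigma^\ep\min\{T,\,d^{1/3}T^{2/3}\sigma^{-1/6},\sqrt{dT/\sigma}\}$\\
\bottomrule
\end{tabular}
\caption{\small Regret bounds, without logarithmic factors. The lower bounds hold for each fixed $\ep>0$ when $d$ is at least polylogarithmic.}\label{tab}
\end{table}

The closest lower bound is due to Wu \cite{Wu26}. He showed that polynomially many ERM calls cannot beat $\sqrt{dT}$ mistakes in realizable transductive classification when $d$ is a fixed power of $T$. Our proof shares several ingredients with his: a recursive construction, sets of decoys that meet all large halfspaces, hiding a subproblem on a random set of points, and comparison with a run that uses a truncated oracle. By the upper bound of \cite{HHSY22}, hardness of binary classification cannot account for more than $\sigma^{-1/4}$. To reach $\sigma^{-1/2}$ we add a second way to hide a subproblem, which shrinks its amplitude and discards almost no points.

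Other related work is described in Appendix \ref{app:related}.

\section{Problem Setup and Notation}

This section fixes the learning problem and the model of computation.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Logarithms are natural unless marked otherwise. The point mass at $f$ is $\delta_f$. We assume throughout that $K,T\ge2$ and $d\ge1$.

\subsection{Smoothed Contextual Bandits}

\begin{definition}[Smoothness]
Let $\mu$ be a probability measure on $\X$ and let $\sigma\in(0,1]$. A probability measure $p$ is \emph{$\sigma$-smooth} if $p(A)\le\mu(A)/\sigma$ for all measurable $A$.
\end{definition}

Let $\F$ be a class of functions from $\X\times[K]$ to $[0,1]$ with $\log|\F|\le d$, and let $\fs\in\F$ be unknown. In round $t$ the adversary uses the history to choose a $\sigma$-smooth $p_t$. The learner observes $x_t\sim p_t$ and picks an action $a_t$. It then observes a loss $y_t\in[0,1]$ whose conditional mean is $\fs(x_t,a_t)$. The regret is
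\[
\reg_T=\sum_{t=1}^T\Big(\fs(x_t,a_t)-\min_a\fs(x_t,a)\Big),
\]
which has the same expectation as the regret in \cite[Appendix A]{BDGR22}. As in that paper, the learner can sample from $\mu$. We call a pair $z=(x,a)$ a \emph{cell}, and set $\nu=\mu\otimes\mathrm{Unif}([K])$.

\subsection{The Oracle Model}

The ERM oracle of \cite[Definition 2]{BDGR22} accepts weights of either sign. The algorithms of that paper call it with two losses: the loss of the learning problem, which for bandits is the square loss, and the identity. Collecting terms gives the following model.

\begin{definition}[Regression oracle]\label{def:oracle}
A query consists of real numbers $w_z,w'_z$ for finitely many cells $z$. The oracle returns a function $f\in\F$ that minimizes $\sum_z\big(w_zf(z)^2+w'_zf(z)\big)$.
\end{definition}

The learner can evaluate returned functions anywhere, and has no other access to $\F$. It must work under any rule for breaking ties. We let $\V_T(d,K,\sigma,Q)$ denote the minimax expected regret of randomized learners that make at most $Q$ calls, in the worst case over $(\X,\mu)$. The learner knows $\X$, $\mu$ and all the parameters. Neither its computation nor the size of its queries is charged.

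\section{Maximum Entropy and Oracle-Efficient Algorithms}\label{sec:upper}

Both of our algorithms work with distributions $q$ on $\F$. Let $\beta=8(d+\log T)$, and define
\begin{equation}\label{eq:pen}
L_t(f)=\sum_{r<t}(f(x_r,a_r)-y_r)^2,\qquad
\Pi_t(q)=\sum_{r\le t}\Big(\E_{f\sim q}L_r(f)-\min_{f\in\F}L_r(f)-\beta\Big)_+^2 .
\end{equation}
The penalty $\Pi_t$ is a soft form of the least squares confidence set. It is convex in $q$ and nondecreasing in $t$. Next, let
\[
m_q(z)=\E_{f\sim q}f(z),\qquad s_q(z)^2=\var_{f\sim q}f(z)+\frac1T,\qquad H(q)=\int\log(Ts_q^2)\,d\nu .
\]
Up to an affine change, $H(q)$ is the average entropy of the Gaussians $N(m_q(z),s_q(z)^2)$.

Our first algorithm stays as uncertain as the data allow. Before round $t$ it finds an approximate maximizer $q_t$ of the concave function $\Phi_t=H-\Pi_t$, in the sense that
\begin{equation}\label{eq:gap}
\nabla\Phi_t(q_t)\cdot(q-q_t)\le1/T\qquad\text{for all }q .
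\end{equation}
Writing $m_t=m_{q_t}$ and $s_t=s_{q_t}$, it then draws its action from
\begin{equation}\label{eq:policy}
\pi_t(a|x)=\frac{s_t(x,a)^2}{(m_t(x,a)-v_t(x))^2},
\end{equation}
where $v_t(x)<\min_am_t(x,a)$ is the unique number for which these probabilities sum to one.

\begin{theorem}\label{thm:maxent}
This algorithm can be implemented with $\mathrm{poly}(T,d)$ oracle calls and samples from $\mu$, without knowledge of $\sigma$. Against every $\sigma$-smooth adversary,
\[
\E[\reg_T]\lesssim\log^{3/2}(T)\sqrt{\frac{(d+\log T)KT}{\sigma}} .
\]
\end{theorem}

The proof compares $q_t$ with a later distribution $q_{t'}$. The later one is accurate on the rounds between $t$ and $t'$, because it was fitted to them. A Pythagorean inequality of the kind studied by Csisz\'ar \cite{Csi75} bounds the distance from $q_t$ to $q_{t'}$ by the decrease of $\max\Phi_t$ in between, and the total decrease is at most $\log T$. How far ahead we look depends on the uncertainty at the cell in question. At no point do we need the cumulative squared error of $m_t$ to be small.

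When $\sigma$ is small, it is better to control the total distance that the estimate travels. We do this with the Steiner point, following work on chasing convex bodies \cite{BKLLS20,Sel20}.

\begin{theorem}\label{thm:steiner}
There is an algorithm using $\mathrm{poly}(T,d)$ oracle calls and samples from $\mu$ such that, against every $\sigma$-smooth adversary,
\[
\E[\reg_T]\lesssim\sqrt{(d+\log T)\log T}\;(KT)^{2/3}\sigma^{-1/6}.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:upper}.

\section{Oracle Lower Bounds}\label{sec:lower}

A learner that is given $\F$ pays nothing for small $\sigma$, while both algorithms above pay a polynomial factor. Our main theorem shows that both factors are necessary.

\begin{theorem}\label{thm:lower}
For each $\ep\in(0,1]$ there is a constant $C$ with the following property. Let $Q\ge1$ and $\Lambda=100+\lceil\log_2(QT)\rceil$, and suppose that $d\ge\Lambda^C$ and $T\ge dK$.
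\begin{enumerate}
\item[(a)] If $T\ge dK\sigma^{-2-\ep}$, then
\[
\V_T(d,K,\sigma,Q)\ge\Lambda^{-C}\sqrt{dKT/\sigma}.
\]
\item[(b)] For every $\sigma\in(0,1]$,
\[
\V_T(d,K,\sigma,Q)\ge\Lambda^{-C}\sigma^{\ep}\min\Big\{T,\ d^{1/3}T^{2/3}\sigma^{-1/6},\ \sqrt{dT/\sigma}\Big\}.
\]
\end{enumerate}
In the hard instances $\mu$ is uniform on a finite set. The class, the target, the oracle and the sequence $p_1,\dots,p_T$ are all fixed before the first round.
\end{theorem}

The instance for part (a) has at most $d/\sigma$ contexts. A learner that ignores $\F$ and runs a separate minimax bandit algorithm \cite{AB09} at each context therefore has regret $O(\sqrt{dKT/\sigma})$. On this instance, polynomially many oracle calls gain at most a polylogarithmic factor over no calls at all.

The proof is in Appendix \ref{app:lower}. The adversary presents a long sequence of independent $K$-armed bandit problems, placed at the leaves of a tree. The class cannot contain all combinations of their solutions, as it would then be too large. Instead it contains functions that are correct up to some leaf and equal to random \emph{decoys} on the subtrees to the right of that leaf. We need the best decoy at a node to do at least as well, on the learner's query, as the best combination of decoys at its $b$ children. The oracle then has no reason to reveal anything about later leaves.

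Together the children have $b$ times as much entropy as their parent, and we offset this in two ways. A \emph{thinning} step lets their decoys vary on only about a $1/b$ fraction of the contexts, as in \cite{Wu26}. This wastes contexts, so it costs smoothness. A \emph{shrinking} step reduces the amplitude of their decoys by a factor of about $\sqrt b$. It also fixes the target at a large value on a small random set of cells, which stops the learner from restricting its query to functions of small amplitude. Shrinking narrows the gaps between actions, so it costs time. Part (a) uses only shrinking steps, and part (b) balances the two kinds.

Letting $\ep$ tend to zero in part (b), and comparing with Theorems \ref{thm:maxent} and \ref{thm:steiner} and the trivial bound $T$, gives the optimal exponents.

\begin{corollary}\label{cor:phase}
Fix $K\ge2$ and $s\ge0$. Let $\sigma=T^{-s}$ and $(\log T)^{\omega(1)}\le d\le T^{o(1)}$. For every sufficiently large constant $c$,
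\[
\V_T(d,K,\sigma,T^c)=T^{e(s)+o(1)},\qquad
e(s)=\begin{cases}(1+s)/2,& 0\le s\le1/2,\\ (4+s)/6,&1/2\le s\le2,\\ 1,&s\ge2.\end{cases}
\]
\end{corollary}

Three questions are not settled here. In the middle regime, our bounds differ in their dependence on $d$ and $K$. The shrinking step uses the fact that queries are quadratic, so we do not claim Theorem \ref{thm:lower} for oracles that accept arbitrary losses. Finally, Theorem \ref{thm:maxent} uses negative weights on the square loss, and we do not know whether they can be avoided.

\appendix

\section{Related Work}\label{app:related}

\textbf{Smoothed Online Learning.} The model goes back to \cite{RST11}. Statistical rates for adaptive adversaries appear in \cite{HRS21,BDGR22}, and oracle-efficient algorithms in \cite{BDGR22,HHSY22}. Later papers remove the need to know $\mu$ \cite{BRS24,Bla25,VBRS26}. The oracle-efficient regression guarantees in these works are of order $\sqrt T$ or larger, which \textsf{SquareCB} converts to $T^{3/4}$ or larger.

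\textbf{Oracle Lower Bounds.} The lower bounds for general algorithms in \cite{BDGR22,HHSY22} follow \cite{HK16}. They constrain running time, and stop applying once it exceeds about $\sigma^{-1/2}$ and $\sqrt{d/\sigma}$ respectively. Theorem \ref{thm:lower}, like the result of \cite{Wu26}, allows any polynomial number of calls. The hardness result of \cite{FHQR24} concerns black-box offline estimators, which do not accept objectives chosen by the learner.

\textbf{Contextual Bandits.} For reductions to offline regression with i.i.d.\ contexts, see \cite{SX22,QZ26} and their references. With i.i.d.\ contexts and an oracle that optimizes over policies, \cite{BH26} handles adversarial losses. Our rule \eqref{eq:policy} is a variance-weighted relative of inverse gap weighting \cite{AL99,FR20} and of the implicitly normalized forecaster \cite{AB09}.

\section{Proofs from Section \ref{sec:upper}}\label{app:upper}

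\subsection{Preliminaries}

Both algorithms choose $\pi_t$ before seeing $x_t$. For a function $h$ on cells, let
\[
\langle h\rangle_t=\int\sum_a\pi_t(a|x)h(x,a)\,dp_t(x).
\]
This is an integral against a random measure, so we may apply it to functions that depend on later rounds. For $h\ge0$, smoothness gives
\begin{equation}\label{eq:smooth}
\langle h\rangle_t\le\int\sum_ah(x,a)\,dp_t(x)\le\frac K\sigma\int h\,d\nu .
\end{equation}
The expected regret is the expectation of $\sum_t\langle \fs-\min_a\fs(\cdot,a)\rangle_t$. We bound this sum pathwise, on an event of probability $1-O(1/T)$. The complement contributes $O(1)$. The first lemma is the usual analysis of least squares.

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, the following holds for all $t\le T+1$. We have $\Pi_t(\delta_{\fs})=0$, and every $q$ with $\Pi_t(q)\le\beta^2$ satisfies
$\sum_{r<t}\big\langle\E_{f\sim q}(f-\fs)^2\big\rangle_r\le6\beta$.
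\end{lemma}
\begin{proof}
Fix $f$, and let $X_r=(f(x_r,a_r)-y_r)^2-(\fs(x_r,a_r)-y_r)^2\in[-1,1]$. Its conditional mean is $u_r=\langle(f-\fs)^2\rangle_r$, and its conditional second moment is at most $4u_r$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, the process $\exp\sum_{r<t}(u_r/16-X_r/8)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$,
\[
\frac12\sum_{r<t}\langle(f-\fs)^2\rangle_r\le L_t(f)-L_t(\fs)+\beta\qquad\text{for all }f,t .
\]
In particular $L_t(\fs)\le\min L_t+\beta$, which proves the first claim. If $\Pi_t(q)\le\beta^2$, then $\E_qL_t\le L_t(\fs)+2\beta$. Averaging the display over $q$ proves the second.
\end{proof}

The next lemma is the calculation behind inverse gap weighting \cite{AL99,FR20}, with a separate scale for each action.

\begin{lemma}\label{lem:round}
Let $m,f\in\rr^K$, let $v<\min_am_a$, and let $\pi$ be a positive probability vector. With $\lambda_a=\pi_a(m_a-v)$ and $e=m-f$,
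\[
\sum_a\pi_af_a-\min_af_a\le\sum_a\Big(2\lambda_a+\frac{\pi_ae_a^2}{2\lambda_a}\Big).
\]
\end{lemma}
\begin{proof}
If $i$ minimizes $f_i$, the left side equals $\sum_a\lambda_a-\sum_a\pi_ae_a+e_i-(m_i-v)$. Now use
\[
\pi_a|e_a|\le\lambda_a+\frac{\pi_ae_a^2}{4\lambda_a},\qquad e_i-(m_i-v)\le\frac{e_i^2}{4(m_i-v)}=\frac{\pi_ie_i^2}{4\lambda_i}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:maxent}}

We have $1/T\le s_q^2\le1$, so $0\le H\le\log T$. The derivative of $s_q^2$ in the direction $q'-q$ is $s_{q'}^2-s_q^2+(m_{q'}-m_q)^2$. Hence
\begin{equation}\label{eq:breg}
H(q')=H(q)+\nabla H(q)\cdot(q'-q)-\int B(q',q)\,d\nu,
\end{equation}
where
\[
B(q',q)=\frac{(m_{q'}-m_q)^2}{s_q^2}+\Big(\frac{s_{q'}^2}{s_q^2}-1-\log\frac{s_{q'}^2}{s_q^2}\Big).
\]
Both terms of $B$ are nonnegative, so $H$ is concave.

\begin{lemma}\label{lem:fw}
With $\mathrm{poly}(T,d)$ calls and samples, one can find $q_1,\dots,q_{T+1}$ that all satisfy \eqref{eq:gap} with probability at least $1-1/T$.
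\end{lemma}
\begin{proof}
We use the Frank--Wolfe method. Each value $\min L_r$ costs one call. The derivative of $\Phi_t$ at $q$ in the direction $\delta_f-q$ is
\[
\int\frac{(f-m_q)^2-s_q^2+1/T}{s_q^2}\,d\nu-2\sum_{r\le t}\big(\E_qL_r-\min L_r-\beta\big)_+\big(L_r(f)-\E_qL_r\big).
\]
Replace the integral by an average over fresh samples from $\nu$. The integrand is at most $T$ in absolute value. By Hoeffding's inequality and a union bound, $\mathrm{poly}(T,d)$ samples make the error at most $1/(4T)$ for all $f$, with any prescribed inverse polynomial failure probability. One oracle call maximizes the estimate over $f$.

If the maximum is at most $1/(2T)$, then $q$ satisfies \eqref{eq:gap} and we stop. Otherwise the true derivative towards the maximizer is at least $1/(4T)$. Let $R=\mathrm{poly}(T)$ bound both the range of $\Phi_t$ and the Lipschitz constant of its derivative along any segment. A step of length $1/(4RT)$ increases $\Phi_t$ by at least $1/(32RT^2)$. So at most $32R^2T^2$ steps are taken when the estimates are accurate, and we impose this limit in any case.
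\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maxent}]
Work on the events of Lemmas \ref{lem:conf} and \ref{lem:fw}. Let $\Gamma=K(\log T+2)/\sigma$. We may assume $\Gamma\le T$, since otherwise the bound is trivial. Put $e_t=m_t-\fs$ and
\[
W_t=s_t^2+e_t^2=\E_{f\sim q_t}(f-\fs)^2+1/T .
\]

\emph{Step 1: consequences of optimality.} The numbers $\Phi^\ast_t=\max_q\Phi_t(q)$ are nonincreasing in $t$. They lie in $[0,\log T]$, because $\Phi_t(\delta_{\fs})=0$. By \eqref{eq:gap}, \eqref{eq:breg} and the convexity of $\Pi_t$, every $q$ satisfies
\begin{equation}\label{eq:pyth}
\int B(q,q_t)\,d\nu\le\Phi_t(q_t)-\Phi_t(q)+1/T .
\end{equation}
In particular $\Phi_t(q_t)\ge\Phi_t^\ast-1/T$. So $\Pi_t(q_t)\le\log T+1\le\beta^2$, and Lemma \ref{lem:conf} gives
\begin{equation}\label{eq:insample}
\sum_{r<t}\langle W_t\rangle_r\le7\beta .
\end{equation}
Apply \eqref{eq:pyth} first with $q=\delta_{\fs}$, and then with $q=q_{t'}$ for $t'\ge t$, using $\Phi_t\ge\Phi_{t'}$. This yields
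\begin{equation}\label{eq:two}
\int\frac{W_t}{s_t^2}\,d\nu\le\log T+2,\qquad
\int B(q_{t'},q_t)\,d\nu\le\Phi^\ast_t-\Phi^\ast_{t'}+\frac2T .
\end{equation}
At every cell we also have
\begin{equation}\label{eq:ahead}
W_t\le4W_{t'}+4s_t^2B(q_{t'},q_t).
\end{equation}
Indeed, $e_t^2\le2e_{t'}^2+2s_t^2B$. Moreover $s_t^2\le4s_{t'}^2+2s_t^2B$, because $s_{t'}^2<s_t^2/4$ forces $B\ge\log4-3/4>1/2$.

\emph{Step 2: splitting by scale.} Let $\lambda_t=\pi_t(m_t-v_t)$. By \eqref{eq:policy}, $\lambda_t^2=\pi_ts_t^2\le1$. By Lemma \ref{lem:round}, it suffices to bound
\begin{equation}\label{eq:target}
\sum_{t=1}^T\int\sum_a\frac{\pi_tW_t}{\lambda_t}\,dp_t ,
\end{equation}
at the cost of a factor $2$. Set $\eta=\sqrt{\beta/(T\Gamma)}\ge1/T$. On cells with $\lambda_t\le\eta$, the integrand equals $\lambda_tW_t/s_t^2\le\eta W_t/s_t^2$. By \eqref{eq:smooth} and \eqref{eq:two}, these cells contribute at most $\eta T\Gamma$.

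Every other cell has $2^j\eta<\lambda_t\le2^{j+1}\eta$ for some $j\ge0$ with $2^j\le T$. Fix $j$. Cut $[T]$ into at most $2^j$ consecutive blocks of length at most $2T/2^j$, and let $t'$ be the first index after the block containing $t$. On the cells of scale $j$, inequality \eqref{eq:ahead} gives
\[
\frac{\pi_tW_t}{\lambda_t}\le\frac{4\pi_tW_{t'}}{2^j\eta}+2^{j+3}\eta\,B(q_{t'},q_t).
\]
By \eqref{eq:insample}, the first term contributes at most $28\beta/(2^j\eta)$ per block, hence at most $28\beta/\eta$ in total. For the second term, use \eqref{eq:smooth} and \eqref{eq:two}, and bound $\Phi_t^\ast$ by its value at the start of the block. The sum over blocks telescopes, so the contribution is at most
\[
2^{j+3}\eta\cdot\frac{2T}{2^j}\cdot\frac K\sigma(\log T+2)=16\eta T\Gamma .
\]
There are $O(\log T)$ scales, so \eqref{eq:target} is $O(\log T\sqrt{\beta T\Gamma})$, as claimed.
\end{proof}

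\subsection{Proof of Theorem \ref{thm:steiner}}

Draw $z_1,\dots,z_N\sim\nu$ once, and write $\vec h=N^{-1/2}(h(z_i))_{i\le N}$. Take $N=\mathrm{poly}(T,d)$ so large that, with probability at least $1-1/T$, we have $|\vec f\cdot\vec f'-\int ff'd\nu|\le T^{-2}$ for all $f,f'\in\F$. For $m,m'$ in the convex hull of $\F$, this implies
\begin{equation}\label{eq:transfer}
\int(m-m')^2d\nu\le\|\vec m-\vec m'\|^2+4T^{-2}.
\end{equation}
Let $\gamma$ be a standard Gaussian vector in $\rr^N$, and define
\[
h_t(\gamma)=\max_q\big\{\gamma\cdot\vec m_q-\Pi_t(q)\big\},\qquad w_t=\E_\gamma h_t(\gamma).
\]
The function $h_t$ is convex, $1$-Lipschitz, and nonincreasing in $t$. Let $\bar q_t$ be the average over $\gamma$ of a measurable maximizer, and let $\bar m_t=m_{\bar q_t}$. By Gaussian integration by parts, $\vec{\bar m}_t=\E\nabla h_t(\gamma)=\E[\gamma h_t(\gamma)]$.

\emph{The algorithm.} Let $\delta=1/(8T^2)$. The Frank--Wolfe method has error $O(R/k)$ after $k$ steps, where $R$ bounds the curvature of the objective along segments \cite[Theorem 1]{Jag13}. Here $R=\mathrm{poly}(T)$ for every $\gamma$, so $\mathrm{poly}(T)$ calls find a $\delta$-approximate maximizer $q$. The vector $\vec m_q$ is a $\delta$-subgradient of $h_t$ at $\gamma$. Its expectation is therefore a $\delta$-subgradient at $0$ of $y\mapsto\E h_t(\gamma+y)$. This function has a $1$-Lipschitz gradient, so the expectation is within $\sqrt{2\delta}=1/(2T)$ of $\vec{\bar m}_t$.

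Let $m_t$ be the average of $m_q$ over $4T^4$ independent draws of $\gamma$. By Chebyshev's inequality, $\|\vec m_t-\vec{\bar m}_t\|\le1/T$ for all $t$, with probability at least $1-1/T$. The learner plays $\pi_t(a|x)=\lambda/(m_t(x,a)-v_t(x))$, where $v_t(x)<\min_am_t(x,a)$ normalizes the probabilities and $\lambda>0$ is chosen below.

\emph{Movement.} Work on the two events above and that of Lemma \ref{lem:conf}. Comparing with $\delta_{\fs}$ shows that $0\le w_t\le\sqrt{2d}$. The same comparison and convexity give
\[
\Pi_t(\bar q_t)\le\E\max_f\gamma\cdot(\vec f-\vec\fs)\le\sqrt{2d}\le\beta^2 .
\]
The following estimate is the argument of \cite{BKLLS20}. For $t\le t'$, the function $\Xi=h_t-h_{t'}$ is nonnegative and $2$-Lipschitz. The Gaussian Poincar\'e inequality gives $\|\Xi\|_{L^2}\le w_t-w_{t'}+2$. For a unit vector $u$, put $\xi=\gamma\cdot u$. Then for any $\tau>0$,
\[
(\vec{\bar m}_t-\vec{\bar m}_{t'})\cdot u=\E[\xi\,\Xi]\le\tau(w_t-w_{t'})+\|\xi\mathbf 1_{\xi>\tau}\|_{L^2}\|\Xi\|_{L^2}.
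\]
Taking $\tau$ to be a large multiple of $\sqrt{\log T}$ and using \eqref{eq:transfer}, we obtain
\begin{equation}\label{eq:move}
\int(m_t-\bar m_{t'})^2d\nu\lesssim(w_t-w_{t'})^2\log T+T^{-2}.
\end{equation}

\emph{Regret.} Let $k=\lceil(KT/\sigma)^{1/3}\rceil$. We claim that $\sum_t\langle(m_t-\fs)^2\rangle_t\lesssim k\beta\log T$. This is trivial if $k>T$. Otherwise, split $[0,\sqrt{2d}]$ into $k$ equal intervals, and group the rounds by the interval containing $w_t$. Let $t'$ be the last round of a group. That round contributes at most $1$. For the others, use
\[
(m_t-\fs)^2\le2(\bar m_{t'}-\fs)^2+2(m_t-\bar m_{t'})^2 .
\]
By Lemma \ref{lem:conf} and Jensen's inequality, the first term contributes at most $12\beta$ per group. By \eqref{eq:smooth} and \eqref{eq:move}, the second contributes $O(KTd\log T/(\sigma k^2))$ in total. This proves the claim.

Lemma \ref{lem:round} now bounds the regret by $O(\lambda KT+k\beta\log T/\lambda)$. Choosing $\lambda=\sqrt{k\beta\log T/(KT)}$ completes the proof. \qed

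\section{Proofs from Section \ref{sec:lower}}\label{app:lower}

Recall that $\Lambda=100+\lceil\log_2(QT)\rceil$. Both parts of Theorem \ref{thm:lower} follow from the next statement, in which $J_1$ counts shrinking steps and $J_2$ counts thinning steps.

\begin{proposition}\label{prop:main}
Let $b\ge2$, $n\ge1$ and $J_1,J_2\ge0$ be integers, with $J_2=0$ unless $K=2$. Put $M=b^{J_1+J_2}$, and suppose that
\begin{equation}\label{eq:hyp}
nb\Lambda^7\le d,\qquad M(b\Lambda^{12})^{J_2}\le1/\sigma,\qquad nKM(b\Lambda^6)^{J_1}\le T .
\end{equation}
Then $\V_T(d,K,\sigma,Q)\ge\sqrt{nMKT}/2000$.
\end{proposition}

\subsection{The Hard Instance}

Let $J=J_1+J_2$. Since $M\le T$, we have $J\le\Lambda$. Set
\[
\theta=\frac1{4\Lambda},\quad\rho=\frac1{b\Lambda^{12}},\quad A=\sqrt b\,\Lambda^3,\quad\kappa=\Lambda^5,\quad S=\lceil e^{4\kappa}\rceil,\quad\Delta=\frac1{10}\sqrt{\frac{nMK}T},
\]
and let $c_j=A^j\Delta/2$. By \eqref{eq:hyp}, $2c_{J_1}\le1/10$.

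\paragraph{Contexts.} Take $n$ complete $b$-ary trees of height $J$. Leaves have height $0$, and in each tree they are numbered $1,\dots,M$ from left to right. Each leaf carries its own ordered set of $\rho^{-J_2}$ contexts. Let $\mu$ be uniform on all the contexts. A cell is \emph{under} a node if its leaf belongs to the subtree of that node.

\paragraph{Target.} We set $\fs=1/4+\gs$, where $\gs$ is generated from the top down. At height $J$ all cells are \emph{live}. In passing from height $j$ to height $j-1$, some live cells are \emph{frozen}, which fixes their values. All random choices are independent.
\begin{itemize}
\item \emph{Thinning, for $j>J_1$.} Each context whose cells are live has both cells frozen with probability $1-\rho$. They receive independent values from the law $P_{J_1}$ defined below.
\item \emph{Shrinking, for $1\le j\le J_1$.} Each live cell is frozen with probability $\theta$, at a uniform value in $\{c_j,2c_j\}$.
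\end{itemize}
Finally, each cell that is live at height $0$ receives the value $0$ with probability $1/K$, and the value $\Delta$ otherwise. Call this law $P_0$, and define
\[
P_j=\theta\,\mathrm{Unif}\{c_j,2c_j\}+(1-\theta)P_{j-1}\quad(1\le j\le J_1),\qquad P_j=P_{J_1}\quad(j>J_1).
\]
The \emph{state} of a node at height $j$ consists of the cells under it that are frozen at that height, together with their values. Given the state, the final values of the live cells under the node are i.i.d.\ with law $P_j$. Since $(1-\theta)^{J}\ge3/4$ and $K\le T$, every atom of $P_j$ has mass at least $e^{-2\Lambda}$. If $K=2$, every atom has mass at least $\Lambda^{-2}$.

\paragraph{Adversary.} Call a context \emph{hard} if more than $K/2$ of its cells are live at height $0$ and exactly one of those has value $0$. A context survives thinning with probability $\rho^{J_2}$. Given this, the first requirement holds with probability at least $1/2$, by Markov's inequality. Given $K'>K/2$ live cells, the second holds with probability $\frac{K'}K(1-\frac1K)^{K'-1}\ge\frac1{2e}$. So each leaf has a hard context with probability at least $1-e^{-1/(4e)}\ge1/12$. The \emph{designated} context of a leaf is its first hard context, or its first context if none is hard.

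Divide the rounds into $M$ consecutive stages, each of length at least $\lfloor T/M\rfloor$. In each round of stage $k$, the adversary picks a uniformly random tree and presents the designated context of its $k$th leaf. This law has density at most $M\rho^{-J_2}$, so it is $\sigma$-smooth by \eqref{eq:hyp}.

\paragraph{Decoys.} Each node $u$ has a list $\B_u$ of at most $S$ functions on the cells under it.
\begin{itemize}
\item If $u$ has height $j\ge1$, the list consists of $S$ fresh independent functions. They agree with the frozen values and are i.i.d.\ with law $P_j$ on the live cells.
\item If $u$ is a leaf, the list consists of $K$ functions. The $i$th is obtained from $\gs$ by cyclically shifting the values on the live cells of the first hard context by $i$ places. If there is no hard context, all $K$ functions equal $\gs$.
\end{itemize}
At a leaf, $\B_u$ contains the restriction of $\gs$. Each shift is a measure-preserving bijection of the possible assignments to the live cells. Hence at every node, of any height $j$, each member of the list is i.i.d.\ with law $P_j$ on the live cells, given the state.

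\paragraph{Class and oracle.} In each tree, let $\mathcal A_k$ consist of leaf $k$ and the roots of the maximal subtrees lying strictly to its right. Then $|\mathcal A_k|\le b\Lambda$. Let $\G_k$ be the set of functions that, in every tree, equal $\gs$ on leaves $1,\dots,k-1$ and restrict to a member of $\B_u$ under each $u\in\mathcal A_k$. Define
\[
\F=\{1/4+g:\ g\in\G_1\cup\dots\cup\G_M\}.
\]
We have $\gs\in\G_M$ and $\log|\F|\le\log M+5nb\Lambda\kappa\le d$.

After changing sign and dropping a constant, a query asks for a maximizer of $\Psi(g)=\sum_z\phi_z(g(z))$, where each $\phi_z$ is a polynomial of degree at most two. The oracle finds the least $k$ such that $\G_k$ contains a maximizer, and returns the lexicographically first maximizer in $\G_k$. We write $\Psi_u$ for the part of the sum under $u$, and $\val(u)=\max_{g\in\B_u}\Psi_u(g)$.

\subsection{Two Probabilistic Lemmas}

A \emph{unit} is a live context in a thinning step, and a live cell in a shrinking step. In either case, a unit is frozen with some probability $\vartheta$, at a value with some law $R$. Otherwise its final value has some law $P'$. Let $P=\vartheta R+(1-\vartheta)P'$, and put
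\[
\alpha=\Lambda^3,\qquad\alpha'=10b\alpha .
\]
We write $\|\cdot\|_{s,P}$ for the norm of $L^s(P)$. The next inequality lets the surviving randomness be measured in a much stronger norm. Its thinning case plays the role that hypercontractivity plays in \cite{Wu26}.

\begin{lemma}\label{lem:unit}
Let $\phi$ be a function of the value of a unit. In a shrinking step, assume that $\phi$ is a polynomial of degree at most two. Then
\begin{equation}\label{eq:unit}
\vartheta\|e^\phi\|_{1,R}+(1-\vartheta)\|e^\phi\|_{\alpha',P'}\le\|e^\phi\|_{\alpha,P}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Thinning.} Here $R=P'=P$ and $1-\vartheta=\rho$. Since $K=2$, all atoms have mass at least $p=\Lambda^{-4}$. Normalize $Y=e^\phi$ to have mean $1$, and let $a=\max|Y-1|$.

We claim that $\|Y\|_{\alpha'}\le1+\alpha'a^2$. If $a>1/\alpha'$, this follows from $Y\le1+a$. Otherwise, $Y\le e^{Y-1}$ and Hoeffding's lemma give $\|Y\|_{\alpha'}\le e^{\alpha'a^2/2}\le1+\alpha'a^2$. On the other hand, $Y\le1/p$, so
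\[
\|Y\|_\alpha-1\ge\|Y\|_2-1=\frac{\var Y}{\|Y\|_2+1}\ge\frac{p^2a^2}2 .
\]
As $\rho\alpha'=10\Lambda^{-9}\le p^2/2$, inequality \eqref{eq:unit} follows.

\emph{Shrinking.} Here $\vartheta=\theta$, $P=P_j$ and $P'=P_{j-1}$. We may assume $\phi(0)=0$. Let $D_0=\max\{|\phi(c_j)|,|\phi(2c_j)|\}$. By interpolation,
\[
\phi(yc_j)=y(2-y)\phi(c_j)+\tfrac12y(y-1)\phi(2c_j),
\]
so $|\phi(yc_j)|\le3yD_0$ for $0\le y\le1$. The support of $P'$ lies in $[0,2c_j/A]$. On it, therefore, $|\phi|\le\omega:=6D_0/A$. At one of the two atoms of $R$, the distance from $\phi$ to $[-\omega,\omega]$ is
\begin{equation}\label{eq:sep}
D:=D_0-\omega\ge A\omega/7\ge1000\sqrt b\,\Lambda\,\omega .
\end{equation}
This atom has $P$-mass $\theta/2$.

Suppose first that $D>1/2$. Let $\phi_{\max}$ be the maximum of $\phi$ on the support of $P$. We have $\phi\le\phi_{\max}-D$ either at that atom or on the whole support of $P'$. So the left side of \eqref{eq:unit} is at most
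\[
\big(1-\tfrac\theta2(1-e^{-1/2})\big)e^{\phi_{\max}}\le(1-\theta/6)e^{\phi_{\max}}.
\]
The right side is at least $e^{-2\Lambda/\alpha}e^{\phi_{\max}}\ge(1-2/\Lambda^2)e^{\phi_{\max}}$, which is larger.

Now suppose that $D\le1/2$. The left side of \eqref{eq:unit} is at most $e^\xi\|e^\phi\|_{1,P}$, where
\begin{equation}\label{eq:xi}
\xi=\log\frac{\|e^\phi\|_{\alpha',P'}}{\|e^\phi\|_{1,P'}}\le\min\Big\{2\omega,\frac{\alpha'\omega^2}2\Big\}.
\end{equation}
The second bound uses Hoeffding's lemma and Jensen's inequality. With $\psi(s)=\log\|e^\phi\|_{s,P}$, it remains to show that $\psi(\alpha)-\psi(1)\ge\xi$.

Let $r=e^{s\phi}/\E_Pe^{s\phi}$. Then $s^2\psi'(s)=\E_P[r\log r]\ge\E_P(\sqrt r-1)^2$. We have $|\log r|\ge sD/2$ either at the distinguished atom or on the whole support of $P'$. Consequently,
\[
s^2\psi'(s)\ge\frac\theta2\big(1-e^{-sD/4}\big)^2\ge\frac\theta{50}\min\{1,s^2D^2\}.
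\]
If $D\le1/\alpha$, integrating over $[1,\alpha]$ gives $\psi(\alpha)-\psi(1)\ge\theta\alpha D^2/100$. By \eqref{eq:sep}, this is at least $\alpha'\omega^2/2$. If $1/\alpha<D\le1/2$, integrating over $[1,1/D]$ gives $\psi(\alpha)-\psi(1)\ge\theta D/100\ge2\omega$. In both cases \eqref{eq:xi} finishes the proof.
\end{proof}

We also need a converse to the Chernoff bound, which follows by exponential tilting.

\begin{lemma}\label{lem:tail}
Let $Z$ be a finite sum of independent, finitely supported random variables, all of whose atoms have mass at least $e^{-2\Lambda}$. Then either $\pp(Z=\max Z)\ge e^{-2\kappa}$, or there is $\lambda>0$ such that
\[
\pp\big(\lambda Z\ge\log\E e^{\lambda Z}+\kappa\big)\ge\tfrac12e^{-3\kappa}.
\]
\end{lemma}
\begin{proof}
Let $Y=\lambda Z-\log\E e^{\lambda Z}$, and let $\pp_\lambda$ be the measure with density $e^Y$. The relative entropy $\E_\lambda Y$ is continuous in $\lambda$, vanishes at $0$, and tends to $-\log\pp(Z=\max Z)$ as $\lambda\to\infty$. If the first alternative fails, we can therefore choose $\lambda$ with $\E_\lambda Y=2\kappa$.

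Write $e^Y=\prod_ir_i$, with one factor of mean $1$ for each summand. Then $r_i\le e^{2\Lambda}$. We use the elementary inequality
\[
r\log^2r\le\big(2+(\log r)_+\big)(r\log r-r+1),
\]
a version of which appears in \cite{YB98}. For $r\le1$, the right side minus the left has derivative $-\log^2r$ and vanishes at $1$. For $r\ge1$, it equals $(r+1)\log r-2(r-1)\ge0$. The factors remain independent under $\pp_\lambda$, so
\[
\var_\lambda Y\le\sum_i\E[r_i\log^2r_i]\le(2+2\Lambda)\,2\kappa\le\kappa^2/2 .
\]
By Chebyshev's inequality, $\pp_\lambda(\kappa\le Y\le3\kappa)\ge1/2$. On this event the density is at most $e^{3\kappa}$, so $\pp(Y\ge\kappa)\ge e^{-3\kappa}/2$.
\end{proof}

\subsection{A Node Hides Its Children}

Let $u$ have height $j\ge1$. Given its state, let $P_u$ be the law of one of its decoys. Call $u$ \emph{rich} if $\B_u$ meets every set $\{g:\Psi_u(g)\ge h\}$ of $P_u$-measure at least $e^{-3\kappa}/2$. Here $\Psi$ ranges over all queries and $h$ over $\rr$.

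\begin{lemma}\label{lem:hide}
The node $u$ fails to be rich with probability at most $e^{-\Lambda^2/2}$. Moreover, fix a query, the state of $u$, and a list $\B_u$ for which $u$ is rich. With probability at least $1-e^{-\Lambda^2/2}$ over the remaining random choices under $u$,
\begin{equation}\label{eq:dom}
\sum_{c\text{ child of }u}\val(c)\le\val(u).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is a net argument, as in \cite{Wu26}. The number $N$ of cells under $u$ is at most $T^2\Lambda^{12\Lambda}\le e^{\Lambda^2}$. The support of $P_u$ has at most $(2\Lambda+2)^N$ points, and the sets in question are halfspaces in the $2N$ coordinates $g(z),g(z)^2$. By the Sauer--Shelah lemma, there are at most
\[
\big((2\Lambda+2)^N+1\big)^{2N+1}\le\exp(e^{3\Lambda^2})
\]
such sets. Each one of measure at least $e^{-3\kappa}/2$ is missed with probability at most $\exp(-e^\kappa/2)$. A union bound proves the claim.

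For the second claim, discard the cells that are already frozen at $u$, since they contribute equally to both sides. Let $Z=\Psi_u(g)$ with $g\sim P_u$, and apply Lemma \ref{lem:tail}. Under the first alternative, richness gives $\val(u)=\max Z$. Then \eqref{eq:dom} holds surely, because any combination of the children's decoys lies in the support of $P_u$. Under the second alternative, richness gives
\begin{equation}\label{eq:parent}
\lambda\val(u)\ge\log\E e^{\lambda Z}+\kappa .
\end{equation}

Let $\eta=\lambda/\alpha$. For each unit $i$ under $u$, let $\phi^i$ be $\eta$ times its term in $\Psi$. Condition on the step from height $j$ to height $j-1$, and denote this conditional expectation by $\E'$. Bounding a maximum by a sum and using Jensen's inequality, we get for each child $c$
\[
\E'e^{\eta\val(c)}\le\Big(\E'\sum_{g\in\B_c}e^{\alpha'\eta\Psi_c(g)}\Big)^{1/\alpha'}
\le S^{1/\alpha'}\prod_{i\text{ frozen}}e^{\phi^i(\gs(i))}\prod_{i\text{ live}}\|e^{\phi^i}\|_{\alpha',P'} .
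\]
The products run over the units under $c$. The children are conditionally independent, so we may multiply these bounds. We then average over the step, which treats the units independently. By Lemma \ref{lem:unit},
\[
\E\exp\Big(\eta\sum_c\val(c)\Big)\le S^{b/\alpha'}\prod_i\|e^{\phi^i}\|_{\alpha,P}=S^{b/\alpha'}\big(\E e^{\lambda Z}\big)^{1/\alpha}.
\]
By Markov's inequality and \eqref{eq:parent}, the probability that \eqref{eq:dom} fails is at most $S^{b/\alpha'}e^{-\kappa/\alpha}$. Since $\log S\le5\kappa$, this is at most $e^{-\kappa/(2\alpha)}=e^{-\Lambda^2/2}$.
\end{proof}

\subsection{Conclusion of the Proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix a learner. By truncation, we may assume that it makes at most $Q$ calls whatever answers it receives. Define a \emph{reference run}, which uses the same randomness as the real run. In it, a query made in stage $k$ is answered by applying the oracle's rule to $\G_1,\dots,\G_k$ only. A query made between rounds belongs to the stage of the next round.

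\emph{Step 1: the two runs agree.} Let $u$ be an internal node, and consider the reference run during the stages that precede the first leaf under $u$. The contexts, the losses and the sets $\G_k$ in these stages do not depend on the random choices under $u$ beyond its state and its list. Hence neither do the queries. We apply Lemma \ref{lem:hide} to each of these queries, and take a union bound over queries and over the at most $nM\le T$ internal nodes. Except with probability $2QTe^{-\Lambda^2/2}$, every reference query in every stage $k$ then satisfies \eqref{eq:dom} at all internal nodes strictly to the right of leaf $k$.

Assume this, fix a query in stage $k$, and let $g\in\G_{k'}$ with $k'>k$. Under any $u\in\mathcal A_k$, the function $g$ is a concatenation of decoys of nodes whose subtrees partition the leaves under $u$. Here we use that $\gs$ restricts to a decoy at each leaf. Repeated use of \eqref{eq:dom} gives $\Psi_u(g)\le\val(u)$. Also, $g=\gs$ on the leaves before $k$. Since $\G_k$ is a product, it follows that $\Psi(g)\le\max_{\G_k}\Psi$. By the tie-breaking rule, the real oracle gives the reference answer. By induction on the queries, the two runs coincide.

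The regret lies in $[0,T]$. So the expected regrets of the two runs differ by at most $2QT^2e^{-\Lambda^2/2}<10^{-5}$.

\emph{Step 2: the reference run has large regret.} We use the argument of \cite{ACFS02}. Let $h=\lfloor T/(nM)\rfloor\ge T/(2nM)$. Fix a tree and a leaf $k$, and let $x$ be its designated context. With probability at least $1/12$, the context $x$ is hard. Independently, the number of visits to this tree in stage $k$ is binomial with mean at least the integer $h$. So it is at least $h$ with probability at least $1/2$.

Condition on both events, on the sequence of trees, and on all of the construction except the position $a^\ast$ of the zero among the live cells of $x$. Let $K'$ be the number of these cells, so that $K'>K/2$ and $K'\ge2$. The position $a^\ast$ is uniform among them. Neither the contexts nor the sets $\G_1,\dots,\G_k$ depend on it. Thus, through stage $k$, the reference run depends on $a^\ast$ only through the losses at $x$. We take all losses to be Bernoulli.

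Let $N_a$ count the plays of $a$ in the first $h$ visits to $x$. Let $\E_a$ refer to the case $a^\ast=a$. Let $\E_0$ refer to the same experiment with all live actions at $x$ having mean $1/4+\Delta$. The relative entropy of $\mathrm{Ber}(1/4+\Delta)$ with respect to $\mathrm{Ber}(1/4)$ is at most $6\Delta^2$. The chain rule and Pinsker's inequality give
\[
\E_aN_a\le\E_0N_a+h\sqrt{3\Delta^2\,\E_0N_a}.
\]
Average over the live actions, using $\sum_a\E_0N_a\le h$ and $\Delta^2h\le K/100$:
\[
\frac1{K'}\sum_a\E_aN_a\le\frac h{K'}+h\sqrt{\frac{3\Delta^2h}{K'}}\le\frac h2+h\sqrt{0.06}\le\frac{3h}4 .
\]
The frozen cells of a hard context were all frozen in shrinking steps, so their values are at least $c_1\ge\Delta$. Every action other than $a^\ast$ therefore has gap at least $\Delta$, and the conditional expected regret at $x$ is at least $\Delta h/4$. Summing over the $nM$ leaves, the reference run has expected regret at least
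\[
nM\cdot\frac1{24}\cdot\frac{\Delta h}4\ge\frac{\Delta T}{192}=\frac{\sqrt{nMKT}}{1920}.
\]
By Step 1, the real run has expected regret at least $\sqrt{nMKT}/2000$. This is an average over the construction, so some fixed instance attains it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $b=\Lambda^{\lceil12/\ep\rceil}$, so that $b\Lambda^{12}\le b^{1+\ep}$. Let $n=\lfloor d/(b\Lambda^7)\rfloor$, which is at least $1$ if $C$ is large enough. With $M_i=b^{J_i}$, the conditions \eqref{eq:hyp} follow from
\begin{equation}\label{eq:budget}
M_1M_2^{2+\ep}\le1/\sigma,\qquad M_1^{2+\ep}M_2\le T/(dK).
\end{equation}
Whenever these hold, with $M_2=1$ or $K=2$, Proposition \ref{prop:main} gives regret at least $\Lambda^{-O(1/\ep)}\sqrt{dKTM_1M_2}$.

For part (a), take $M_2=1$, and let $M_1$ be the largest power of $b$ not exceeding $1/\sigma$. The assumption on $T$ gives \eqref{eq:budget}, and $M_1\ge1/(b\sigma)$.

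For part (b), we may assume $K=2$, since a learner for more actions can be run on a two-action problem by duplicating an action. Put $U=1/\sigma$ and $V=T/(2d)$, both at least $1$, and let
\[
(X_1,X_2)=\begin{cases}(U,1)&\text{if }V\ge U^2,\\ (1,V)&\text{if }U\ge V^2,\\ \big((V^2/U)^{1/3},(U^2/V)^{1/3}\big)&\text{otherwise.}\end{cases}
\]
In each case $X_1,X_2\ge1$, and
\[
X_1X_2^2\le U,\qquad X_1^2X_2\le V,\qquad X_1X_2=\min\{U,V,(UV)^{1/3}\}.
\]
Let $M_i$ be the largest power of $b$ not exceeding $X_i^{1/(1+\ep)}$. Then \eqref{eq:budget} holds. Since $X_1X_2\le1/\sigma$, we also have $M_1M_2\ge\sigma^\ep X_1X_2/b^2$. Finally,
\[
\sqrt{dTX_1X_2}\gtrsim\min\big\{\sqrt{dT/\sigma},\ T,\ d^{1/3}T^{2/3}\sigma^{-1/6}\big\},
\]
which proves part (b).
\end{proof}

\end{document}
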